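\documentclass[12pt]{article}
\usepackage[letterpaper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\hl}{\underline{h}}
\newcommand{\hu}{\overline{h}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Minimal penalty and hold-out calibration of the pointwise Goldenshluger--Lepski rule in regression with weakly dependent design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article studies the tuning constant $\gamma$ in the pointwise Goldenshluger--Lepski rule of Bertin, Ferm\'in and Padrino for regression with an exponentially mixing design of known density. Their theory needs $\gamma>2$, while their hold-out calibration searches below $1/10$. We prove that the rule with kernel $K$ attains the adaptive rate over a H\"older class of regularity $\beta$ if and only if $\gamma\ge\frac{2\beta}{2\beta+1}(1+\|K\|_1)^{-2}$, and we find the exact exponent of the risk below this value. A penalty that is too small fails by making the rule \emph{oversmooth}. For nonnegative kernels and large calibration samples, we also find the limit of the calibrated constant for two families of regression functions. It is $1/5$ for smooth functions with an inflection point, and $\beta/(4\beta+2)$ for functions with an oscillating part of regularity $\beta<2$. In the second case calibration destroys local adaptivity.
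\end{abstract}

\tableofcontents

\section{Introduction}

In this article, we consider kernel estimation of the function $r$ at a point in the model $Y_i=r(X_i)+\varepsilon_i$, where the $X_i$ are weakly dependent and have a known density. Bertin, Ferm\'in and Padrino \cite{BFP} select the bandwidth by the Goldenshluger--Lepski (GL) method \cite{GL11,GL14}, with a penalty proportional to $\sqrt{\gamma\log n/(nh)}$. They prove adaptivity in mean squared error for $\gamma>2$. In practice they choose a single $\gamma<1/10$ for the whole curve, by minimizing a prediction error on held-out data. We ask which constant this calibration finds, and whether the calibrated rule still adapts to the local regularity of $r$. To answer, one has to know the risk for every $\gamma>0$.

Minimal penalties were introduced in model selection by Birg\'e and Massart \cite{BM}. The closest work to ours is that of Lacour and Massart \cite{LM}, continued in \cite{LMR}. They find the minimal penalty of a GL rule for a global bandwidth in $L_2$ density estimation, and show that below it the rule selects one of the smallest bandwidths. A critical constant for wavelet thresholding is obtained in \cite{RRT}.

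For the pointwise risk, sharp thresholds for Lepski's original method are given in \cite{LS}, and Spokoiny and Vial \cite{SV} tune that method through its behaviour in the absence of bias. For pointwise GL rules we know only of sufficient conditions, such as those in \cite{BK,BFP}. The recent extension of \cite{BFP} to an unknown design density \cite{BFP2} again assumes $\gamma>2$. General conflicts between global and local risks are studied in \cite{CLZ}.

First we prove an oracle inequality that holds for every $\gamma>0$, with remainder $n^{-\gamma(1+\|K\|_1)^2}$. Second we show that this exponent is attained, for the following reason. Suppose that the estimator with the smallest bandwidth deviates from its mean by more than its penalty. This one deviation then determines the comparison term of every candidate bandwidth, and a candidate lowers that term by having a bias of the same sign. The rule therefore rewards bias, and it selects the \emph{largest} bandwidth. Undersmoothing requires a second large deviation and is polynomially less likely. Finally we analyse the calibration. It lowers $\gamma$ until these rare errors are as costly as the error in the roughest part of the curve, and so it imposes the slow rate on a smooth part as well.

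Our contribution is thus a necessary and sufficient condition on the penalty of a pointwise GL rule, together with the limit of its hold-out calibration. As far as we know, both are new even for independent data. For nonnegative kernels the condition $\gamma>2$ becomes $\gamma\ge1/5$. The main tool is a Gaussian approximation with relative error, obtained by adapting Rio's version of the Lindeberg method \cite{Rio}. Our results concern the rule as defined in the theoretical part of \cite{BFP}. The simulations there use a Gaussian kernel, another bandwidth grid, plug-in constants and a calibration sample of fixed size, and we make no claim about their numerical values.

Section \ref{s:model} gives the model and Section \ref{s:proc} the procedure. The results are in Section \ref{s:res}. Appendix \ref{a:tech} contains the probabilistic tools, Appendix \ref{a:point} the analysis of the rule at one point, and Appendix \ref{a:cal} the analysis of the integrated loss.

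\section{Model}\label{s:model}

Let $Y_i=r(X_i)+\varepsilon_i$ for $i\ge1$, where the $\varepsilon_i$ are independent $N(0,\sigma^2)$ variables, $\sigma>0$, independent of $\mathbb X=(X_i)$. We estimate $r$ at points $x\in[-1,1]$. Put $U=[-3/2,3/2]$. The following hypotheses are in force throughout. They are those of \cite{BFP}, imposed on $U$, with continuity added.

\begin{description}
\item[$(H_1)$] The $X_i$ have a known common density $g$, continuous and positive on $U$.
\item[$(H_2)$] For $i\ne j$, the pair $(X_i,X_j)$ has a density bounded by $Q$ on $U^2$.
\item[$(H_3)$] For some $a\in(0,1)$, $|\mathrm{cov}(F,G)|\le4\|F\|_\infty\|G\|_\infty a^k$ whenever $F$ is a function of $(X_i)_{i\le j}$ and $G$ is a function of $(X_i)_{i\ge j+k}$, $k\ge1$.
\item[$(H_4)$] On $U$, $r$ is continuous and $|r|\le r_{\sup}$ for a known constant $r_{\sup}>0$.
\end{description}
Integrating out the noise shows that $(H_3)$ also holds for the pairs $(X_i,\varepsilon_i)$.

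\begin{example}
Independent designs satisfying $(H_1)$ are covered. So is the transformed Gaussian autoregression of \cite[Example 2]{BFP} with truncation at $c=2$. Both are also absolutely regular, which will be assumed in Theorem \ref{t:cal}.
\end{example}

\section{Statistical Procedure}\label{s:proc}

We recall the procedure of \cite{BFP}. The kernel satisfies the following hypothesis.
\begin{description}
\item[$(H_5)$] $K$ is even and bounded, vanishes outside $[-1,1]$, and $\int K=1$.
\end{description}
Let $p$ be the smallest positive integer with $m_p=\int u^pK(u)\,du\ne0$. It is even, and $p=2$ if $K\ge0$. Write $\ell=\log n$ and $F_h=h^{-1}F(\cdot/h)$ for any function $F$. The bandwidths are
\[
\HH=\{e^{-i}:i\in\mathbb N\}\cap[\ell^8/n,\ \ell^{-2}],\qquad \hl=\min\HH,\qquad\hu=\max\HH .
\]
For $h,h'\in\HH$ let
\[
\hat r_h(x)=\frac1n\sum_{i=1}^n\frac{Y_iK_h(x-X_i)}{g(X_i)},\qquad
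\hat r_{h,h'}(x)=\frac1n\sum_{i=1}^n\frac{Y_i\,K_h*K_{h'}(x-X_i)}{g(X_i)} .
\]
With $B(x)=[x-2\ell^{-2},x+2\ell^{-2}]$ and $A_1=(r_{\sup}^2+\sigma^2)\|K\|_2^2/\min_{B(x)}g$, put
\begin{gather*}
V(h)=\sqrt{2\gamma A_1}\,(1+\|K\|_1)(1+\ell^{-1/5})\sqrt{\frac{\ell}{nh}},\\
A(h)=\max_{h'\in\HH}\{|\hat r_{h,h'}(x)-\hat r_{h'}(x)|-V(h')\}_+ .
\end{gather*}
The bandwidth $\hat h=\hat h_\gamma(x)$ minimizes $A(h)+V(h)$ over $\HH$. Its error and risk are
\[
\Delta_\gamma(x)=\hat r_{\hat h}(x)-r(x),\qquad R_n(\gamma,r,x)=\E\Delta_\gamma(x)^2 .
\]

The calibration skips $q$ observations and uses the next $q$. Let $(\tilde x_i,\tilde y_i)$ be the pairs $(X_j,Y_j)$ with $n+q<j\le n+2q$ and $X_j\in[-1,1]$. Let $d_i$ be the length of the Voronoi cell of $\tilde x_i$ in $[-1,1]$. Then $\hat\gamma$ minimizes
\[
\mathrm{Error}(\gamma)=\sum_id_i\big(\hat r_{\hat h_\gamma(\tilde x_i)}(\tilde x_i)-\tilde y_i\big)^2
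\]
over a grid $\Gamma_n$ in a fixed interval $[\gamma_-,\gamma_+]\subset(0,\infty)$. We assume that $\Gamma_n$ has at most $n$ points and becomes dense in this interval as $n\to\infty$. Ties may be broken in any measurable way.

\section{Results}\label{s:res}

We first describe the rule at one point, then deduce the minimal penalty, and finally study the calibration. The relevant exponents are
\[
\lambda=\gamma(1+\|K\|_1)^2,\qquad \lambda_x=\lambda\,\frac{r_{\sup}^2+\sigma^2}{r(x)^2+\sigma^2}\ge\lambda,
\]
\begin{equation}\label{e:kappa}
\kappa=\inf_{\rho\in\{e^{-1},e^{-2},\dots\}}\max\Big\{(1+\sqrt\rho)^2,\ \frac{(2+\sqrt\rho)^2\|K\|_2^2}{\|\sqrt\rho K_\rho+K*K_\rho\|_2^2}\Big\}.
\end{equation}
As $\rho\to0$, $K*K_\rho\to K$ in $L_2$ and $\langle K_\rho,K*K_\rho\rangle$ stays bounded, so the fraction tends to $2$. Hence $1<\kappa\le2$. If $K\ge0$, the denominator is at most $2\|K\|_2^2+2\sqrt\rho\|K\|_\infty$. Minimizing over $\rho$ then gives $\kappa\ge2(2k-1)/k^2$ with $k=\|K\|_\infty/\|K\|_2^2$. Thus $\kappa=2$ for the rectangular kernel and $\kappa\ge1.92$ for the Epanechnikov kernel.

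\subsection{Results for a fixed constant}

Let $\bar b(h)=\sup_{B(x)}|K_h*r-r|$. The next three propositions hold for every $\gamma>0$. They are proved in Appendix \ref{a:point}.

\begin{proposition}[Oracle inequality]\label{p:oracle}
There are constants $C$ and $n_0$, not depending on $r$ or $x$, such that for $n\ge n_0$
\[
R_n(\gamma,r,x)\le C\min_{h\in\HH}\Big\{\bar b(h)^2+\frac{\log n}{nh}\Big\}+n^{-\lambda}.
\]
\end{proposition}

\begin{proposition}[Oversmoothing]\label{p:over}
If $r$ is $C^p$ near $x$ and $r^{(p)}(x)\ne0$, then
\[
\PP(\hat h=\hu)=n^{-\lambda_x+o(1)},\qquad
\PP\big(\hat h\le n^{-\frac1{2p+1}}/\log n\big)\le n^{-\kappa\lambda_x+o(1)},
\]
and $R_n(\gamma,r,x)\ge n^{-\lambda_x+o(1)}$.
\end{proposition}

When there is no bias to reward, only undersmoothing remains and the exponent changes.

\begin{proposition}[Absence of bias]\label{p:flat}
If $r$ is a polynomial of degree less than $p$ near $x$, then
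\[
n^{-2\lambda_x+o(1)}\le R_n(\gamma,r,x)\le n^{-\min(1,\kappa\lambda_x)+o(1)} .
\]
For the rectangular kernel and $\lambda_x\le1/2$, the two exponents coincide.
\end{proposition}

\subsection{Minimal penalty}

\begin{definition}
Let $\beta,L>0$ and let $l$ be the largest integer less than $\beta$. The class $\Sigma(\beta,L)$ consists of the functions satisfying $(H_4)$ and $|r^{(l)}(u)-r^{(l)}(u')|\le L|u-u'|^{\beta-l}$ on $U$.
\end{definition}

\begin{theorem}[Minimal penalty]\label{t:min}
Let $0<\beta\le p$, $L>0$, $x\in[-1,1]$ and
\[
\gamma_\beta=\frac{2\beta}{2\beta+1}\cdot\frac1{(1+\|K\|_1)^2}.
\]
\begin{itemize}
\item[(i)] If $\gamma\ge\gamma_\beta$, then $\sup_{r\in\Sigma(\beta,L)}R_n(\gamma,r,x)=O\big((\log n/n)^{2\beta/(2\beta+1)}\big)$.
\item[(ii)] If $\gamma<\gamma_\beta$, then $\sup_{r\in\Sigma(\beta,L)}R_n(\gamma,r,x)=n^{-\gamma(1+\|K\|_1)^2+o(1)}$, which is slower by a power of $n$.
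\end{itemize}
\end{theorem}

\begin{remark}
The threshold is the same for every design satisfying $(H_1)$--$(H_3)$, and $\gamma=\gamma_p$ gives adaptivity over the whole range of the kernel. It cannot be found by tuning the rule on constant functions. For the rectangular kernel and $1/8\le\gamma<1/5$, Proposition \ref{p:flat} gives a risk of at most $n^{-1+o(1)}$ for every affine $r$, although the rule loses a power of $n$ on $\Sigma(2,L)$.
\end{remark}

\begin{proof}
Taylor's formula gives $\bar b(h)\le Ch^\beta$ on $\Sigma(\beta,L)$, and $\HH$ contains a bandwidth of order $(\ell/n)^{1/(2\beta+1)}$. By Proposition \ref{p:oracle}, the maximal risk is at most $C(\ell/n)^{2\beta/(2\beta+1)}+n^{-\lambda}$. Since $\gamma\ge\gamma_\beta$ means $\lambda\ge2\beta/(2\beta+1)$, this proves (i) and the upper bound in (ii). For small $\epsilon>0$, the function $r(u)=r_{\sup}-\epsilon\{1-\cos(u-x)\}$ belongs to $\Sigma(\beta,L)$. It has $\lambda_x=\lambda$, and $r^{(p)}(x)\neq0$ because $p$ is even. Proposition \ref{p:over} gives the lower bound.
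\end{proof}

\subsection{Calibration of the method}\label{s:cal}

In this subsection $K\ge0$, so that $p=2$, $\lambda=4\gamma$ and $\gamma_\beta=\beta/(4\beta+2)$. Fix $r_0\in C^2(U)$ with $|r_0|\le r_{\sup}$, and suppose that
\[
|r_0(x_0)|=r_{\sup}\quad\text{and}\quad r_0''(x_0)\ne0\qquad\text{for some }x_0\in(-1,1).
\]
Requiring the bound to be attained is a normalization, because the rule depends on $(\gamma,r_{\sup})$ only through $\gamma(r_{\sup}^2+\sigma^2)$. Let $\omega_n=(n/\ell^2)^{1/(2\beta+1)}$. We consider two cases.
\begin{description}
\item[(a) Smooth curve.] Here $\beta=2$, $r=r_0$, and $r_0''$ has a zero in $[-1,1]$. The test function $0.7x+2e^{-10x^2}$ of \cite{BFP} is of this type.
\item[(b) Curve with a rough half.] Here $0<\beta<2$, $r_0=0$ on $[0,3/2]$, and
\[
r(x)=r_0(x)+\omega_n^{-\beta}\chi(\omega_nx),
\]
where $\chi$ is a fixed smooth function with $\chi(u)=0$ for $u\le0$ and $\chi(u)=\sin u$ for $u\ge1$. This function depends on $n$. For large $n$ it stays in a fixed class $\Sigma(\beta,L)$, and it equals $r_0$ on $[-3/2,0]$, which contains $x_0$.
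\end{description}
In both cases put
\[
\Lambda_n=\omega_n^{2-\beta},\qquad H_n=\Big(\frac{\ell}{n\Lambda_n^2}\Big)^{1/5},\qquad\psi_n=\Lambda_nH_n^2=\sqrt{\frac{\ell}{nH_n}} .
\]
Then $\omega_nH_n=\ell^{-1/5}$ and $\psi_n^2=n^{-4\gamma_\beta+o(1)}$. Let $\max(1,2\beta)/(2\beta+1)<\theta<1$, and let $\mu_n$ be nonrandom measures on $[-1,1]$ such that
\begin{equation}\label{e:mu}
\big|\mu_n(I)-|I|\big|\le2n^{-\theta}\quad\text{for every interval }I\subset[-1,1].
\end{equation}
The next two propositions describe the loss $\mathcal I(\gamma)=\int\Delta_\gamma^2\,d\mu_n$ on either side of $\gamma_\beta$. They hold uniformly over such measures and are proved in Appendix \ref{a:cal}.

\begin{proposition}\label{p:below}
Let $J\subset[-1,1]$ be a neighbourhood of $x_0$, $\gamma_-<\gamma'<\theta/4$ and $\epsilon>0$. With probability tending to one, $\int_J\Delta_\gamma^2\,d\mu_n\ge n^{-4\gamma-\epsilon}$ for all $\gamma\in[\gamma_-,\gamma']$.
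\end{proposition}

\begin{proposition}\label{p:above}
Let $\gamma_\beta<\gamma_1<\gamma_2<\gamma_3<\gamma_+$. There are $c,C>0$ such that, with probability tending to one, for all $\gamma\in[\gamma_1,\gamma_2]$ and $\gamma'\in[\gamma_3,\gamma_+]$,
\[
\mathcal I(\gamma)\le C\psi_n^2\qquad\text{and}\qquad\mathcal I(\gamma')\ge\mathcal I(\gamma)+c\psi_n^2 .
\]
\end{proposition}

\begin{theorem}[Limit of the calibration]\label{t:cal}
Let $K\ge0$, let $r$ be as in (a) or (b), and let $\gamma_-<\gamma_\beta<\gamma_+$. Assume that $\mathbb X$ is absolutely regular and that $q\ge n^{\theta_0}$ for some $\theta_0>\max(1,2\beta)/(2\beta+1)$. Then
\[
\hat\gamma\longrightarrow\frac{\beta}{4\beta+2}\quad\text{in probability}.
\]
In case (b), for every compact interval $J\subset(-1,0)$ with $x_0$ in its interior,
\[
\int_J\Delta_{\hat\gamma}(x)^2dx=n^{-\frac{2\beta}{2\beta+1}+o_{\PP}(1)},\qquad\text{whereas}\qquad
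\E\int_J\Delta_{1/5}(x)^2dx=O\Big(\Big(\frac{\log n}n\Big)^{4/5}\Big).
\]
\end{theorem}

\begin{remark}
In case (a) the calibration finds the minimal penalty $1/5$. In case (b) it finds the minimal penalty of the rough half, and the estimator then converges at the rough rate on an interval where $r$ is a fixed $C^2$ function. Enlarging the calibration sample does not help. The fixed choice $\gamma=1/5$ attains the adaptive rate on both halves.
\end{remark}

\begin{proof}
By absolute regularity, the joint law of the estimation and calibration samples is within $o(1)$ in total variation of the product of their laws. We may therefore assume that the two samples are independent.

Cut $[-1,1]$ into intervals with lengths between $(\log q)^3/q$ and $2(\log q)^3/q$. Keep every $k$-th calibration point, where $k=\lceil(\log q)^{3/2}\rceil$. By $(H_3)$, a given interval is missed with probability at most
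\[
\big(1-c(\log q)^3/q\big)^{\lfloor q/k\rfloor}+4qa^k=o(1/q).
\]
Choose $\theta<\theta_0$ in the range above. With probability tending to one, $\max_id_i\le n^{-\theta}$, and then $\mu_n=\sum_id_i\delta_{\tilde x_i}$ satisfies \eqref{e:mu}. We condition on such a calibration design.

With $\tilde\varepsilon_i=\tilde y_i-r(\tilde x_i)$,
\[
\mathrm{Error}(\gamma)=\sum_id_i\tilde\varepsilon_i^2+\mathcal I(\gamma)-2\sum_id_i\Delta_\gamma(\tilde x_i)\tilde\varepsilon_i .
\]
Given the estimation sample, the last sum is centred Gaussian with variance at most $\sigma^2n^{-\theta}\mathcal I(\gamma)$. With probability tending to one, its absolute value is thus at most $\ell n^{-\theta/2}\mathcal I(\gamma)^{1/2}$ for all $\gamma\in\Gamma_n$. This is $o(1)\{\mathcal I(\gamma)+\psi_n^2\}$ because $\theta>4\gamma_\beta$. Hence
\[
\mathcal I(\hat\gamma)\le(1+o(1))\min_{\gamma\in\Gamma_n}\mathcal I(\gamma)+o(\psi_n^2).
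\]
For large $n$ the grid meets $[\gamma_1,\gamma_2]$. So Proposition \ref{p:above} gives $\hat\gamma<\gamma_3$ and $\mathcal I(\hat\gamma)\le C\psi_n^2$. Proposition \ref{p:below} then excludes $\hat\gamma\le\gamma'$ for any fixed $\gamma'<\gamma_\beta$. As $\gamma'$ and $\gamma_3$ can be taken arbitrarily close to $\gamma_\beta$, the convergence follows.

The lower bound on $\int_J\Delta_{\hat\gamma}^2$ follows from Proposition \ref{p:below} with Lebesgue measure and $\gamma_\beta<\gamma'<\theta/4$. On $J$ we have $\bar b(h)\le Ch^2$. Inequality \eqref{e:unif} below, which is the form of Proposition \ref{p:oracle} uniform in the constant, gives
\[
\E\int_J\sup_{\gamma_\beta-\epsilon\le\gamma\le\gamma_+}\Delta_\gamma(x)^2dx\le C(\ell/n)^{4/5}+Cn^{-4\gamma_\beta+4\epsilon},
\]
and the upper bound follows by Markov's inequality. The last claim is Proposition \ref{p:oracle} with $\gamma=1/5$.
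\end{proof}

\appendix
\section{Technical results}\label{a:tech}

\subsection{Constants and notation}

All statements are for $n$ large. The positive constants $c,C$ may change from line to line. They do not depend on $n$, on $x$, or on $\gamma$ in a fixed compact interval $[\gamma_-,\gamma_+]\subset(0,\infty)$. A quantity is \emph{negligible} if it is $O(n^{-j})$ for every $j$. The function $v=(r^2+\sigma^2)/g$ is bounded above and below on $U$. For $f$ vanishing outside $U$, put
\[
\xi(f)=\frac1n\sum_{i=1}^n\frac{Y_if(X_i)}{g(X_i)}-\int fr,\qquad\text{and}\qquad\xi^x(F)=\xi\big(F(x-\cdot)\big).
\]

\subsection{Statements of technical results}

The constants in the first two lemmas are uniform over $r$ satisfying $(H_4)$.

\begin{lemma}\label{l:lind}
Fix $m\ge1$ and $C_0\ge1$. Let $f:\R\to\R^m$ vanish outside a subset of $U$ of Lebesgue measure $\nu\le C_0\ell^{-2}$, with $\|f\|_\infty\le C_0n\ell^{-7/2}$ and $\|f\|_2^2\le C_0n\ell$. Let $\phi:\R^m\to(0,1]$ be $C^3$, with $\phi(0)\ge n^{-C_0}$ and $\|\nabla^j\phi\|\le C_0\phi$ for $j=1,2,3$. Let $G\sim N(0,\Xi)$, where $\Xi=n^{-1}\int ff^\top v$. Then
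\[
\Big|\log\frac{\E\phi(\xi(f))}{\E\phi(G)}\Big|\le C\big(\ell^{-3/2}+\nu\ell^{5/2}\big).
\]
\end{lemma}

\begin{lemma}\label{l:tail}
Let $F:\R\to\R$ vanish outside $B(x)$, and let $s>0$ satisfy $\int F^2v\le s^2$ and $\|F\|_\infty\le C_0s\,\hl^{-1/2}$. For $0<t\le C_0$,
\[
\PP\big(\xi(F)\ge s\sqrt{2t\ell/n}\big)\le n^{-t}e^{C\sqrt\ell}.
\]
\end{lemma}

Let $\mathcal E$ be a finite-dimensional space of bounded, compactly supported functions, with the $L_2$ inner product. Define a random element $Z_x$ of $\mathcal E$ by
\[
\langle Z_x,F\rangle=\Big(\frac{n\hl}{2\ell v(x)}\Big)^{1/2}\xi^x(F_{\hl}),\qquad F\in\mathcal E .
\]

\begin{lemma}\label{l:low}
Let $J\subset[-1,1]$ be a compact interval near which $r$ does not depend on $n$. Let $O\subset\mathcal E$ be open and $z\in O$.
\begin{itemize}
\item[(i)] For $x\in J$, $\PP(Z_x\in O)\ge n^{-\|z\|^2+o(1)}$.
\item[(ii)] If $|J|>0$, $\mu_n$ satisfies \eqref{e:mu} and $\|z\|^2<\theta<1$, then with probability tending to one, $\mu_n\{x\in J:Z_x\in O\}\ge n^{-\|z\|^2+o(1)}$.
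\end{itemize}
\end{lemma}

\subsection{Proofs of technical results}

\subsubsection{Proof of Lemma \ref{l:lind}}

Write $\eta=\ell^{-3/2}+\nu\ell^{5/2}\le C\sqrt\ell$. Replace $\varepsilon_i$ by $\varepsilon_i\mathbf 1\{|\varepsilon_i|\le\sigma\ell\}$. The noise stays centred, while its variance and $\E\phi(\xi(f))$ change by negligible amounts. Let
\[
\zeta_i=\frac1n\Big\{\frac{Y_if(X_i)}{g(X_i)}-\int fr\Big\},\qquad S_k=\sum_{i\le k}\zeta_i,
\]
with $\zeta_i=0$ for $i\le0$. We have $\|\Xi\|\le C\ell$ and $\|f\|_1^2\le C\nu n\ell$. Together with $(H_2)$, this gives
\begin{equation}\label{e:mom}
|\zeta_i|\le C\ell^{-5/2},\qquad\E\zeta_i\zeta_i^\top=\frac\Xi n+O\Big(\frac\eta n\Big),\qquad\E|\zeta_i||\zeta_j|\le\frac{C\nu\ell}n\quad(i\ne j).
\end{equation}
Take $G$ independent of the data, and put $\phi_k(u)=\E\phi(u+\sqrt{1-k/n}\,G)$ and $\Psi_k=\E\phi_k(S_k)$. We must compare $\Psi_n$ with $\Psi_0$. The functions $\phi_k$ satisfy the same derivative bounds as $\phi$. In particular, $\phi_k(u+u')\le e^{C_0|u'|}\phi_k(u)$.

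Let $k_0=\lceil\ell^{3/2}\rceil$, so that $a^{k_0}$ is negligible. By \eqref{e:mom}, the points $S_j$ with $k-2k_0\le j\le k$ are within distance $1$ of each other. So $\phi_k$ is comparable to $P_k=\phi_k(S_{k-2k_0})$ on their convex hull, and $\E P_k\le C\Psi_k$. Put
\[
W_k=|\zeta_k|^3+(\ell/n)^{3/2}+\big(|\zeta_k|+\ell/n\big)\sum_{k-k_0<j<k}|\zeta_j| .
\]
Then $W_k\le C$ and, by \eqref{e:mom}, $\E W_k\le C\eta/n$. By $(H_3)$, $\E P_kW_k\le C\Psi_k\eta/n$ up to a negligible term.

We expand to second order at $S_{k-1}$, and then move the argument of the derivatives to $S_{k-k_0}$. Since $\phi_{k-1}(u)=\E\phi_k(u+G/\sqrt n)$, we obtain
\begin{align*}
\phi_k(S_k)&=\phi_k(S_{k-1})+\nabla\phi_k(S_{k-k_0})\cdot\zeta_k+\tfrac12\zeta_k^\top\nabla^2\phi_k(S_{k-k_0})\zeta_k+O(P_kW_k),\\
\phi_{k-1}(S_{k-1})&=\phi_k(S_{k-1})+\tfrac1{2n}\mathrm{tr}\big(\Xi\,\nabla^2\phi_k(S_{k-k_0})\big)+O(P_kW_k).
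\end{align*}
Take expectations. By $(H_3)$, the variables $\zeta_k$ and $S_{k-k_0}$ in the first line can be treated as independent, at a negligible cost. Using $\E\zeta_k=0$ and \eqref{e:mom}, we get $|\Psi_k-\Psi_{k-1}|\le C\Psi_k\eta/n$ up to a negligible term. Iterating,
\[
e^{-C\eta}\Psi_0\le\Psi_n\le e^{C\eta}\Psi_0
\]
up to negligible terms. These can be absorbed, because $\Psi_0\ge\phi(0)e^{-C_0\E|G|}\ge n^{-C}$. \qed

\subsubsection{Proof of Lemma \ref{l:tail}}

Apply Lemma \ref{l:lind}, with a larger $C_0$, to $f=\sqrt{2tn\ell}\,F/s$ and $\phi(u)=(1+e^{2t\ell-u})^{-1}$. The probability is at most $2\E\phi(\xi(f))$. Since $\Xi\le2t\ell$, we have $\E\phi(G)\le\E e^{G-2t\ell}\le n^{-t}$. \qed

\subsubsection{Proof of Lemma \ref{l:low}}

In an orthonormal basis of $\mathcal E$ we have $2\ell Z_x=\xi(f_x)$, where $f_x$ satisfies the conditions of Lemma \ref{l:lind} with $\nu\le C\hl$. The corresponding Gaussian vector $G_x$ has covariance $2\ell(\mathrm{Id}+o(1))$, uniformly on $J$. Let
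\[
\phi(u)=\exp\big(-M\sqrt{1+\|u-2\ell z\|^2}\big),\qquad\Phi_x=\phi(2\ell Z_x),\qquad\pi_x=\E\phi(G_x).
\]
Integrating over the unit ball around $2\ell z$ gives $\pi_x\ge n^{-\|z\|^2+o(1)}$. As $O$ is open, we can fix $M$ so large that
\begin{equation}\label{e:ind}
\mathbf 1\{Z_x\in O\}\ge\Phi_x-n^{-\|z\|^2-1}.
\end{equation}
Lemma \ref{l:lind} gives $\E\Phi_x=(1+o(1))\pi_x$, which proves (i).

If $|x-y|>C\hl$, then $f_x$ and $f_y$ have disjoint supports. Lemma \ref{l:lind}, applied to $(f_x,f_y)$ and $\phi\otimes\phi$, then gives $\E\Phi_x\Phi_y=(1+o(1))\pi_x\pi_y$. For the other pairs we use $\Phi_y\le1$. So $S=\int_J\Phi_x\,d\mu_n(x)$ satisfies
\[
\E S\ge n^{-\|z\|^2+o(1)},\qquad\E S^2\le(1+o(1))(\E S)^2+Cn^{-\theta}\,\E S .
\]
Hence $S/\E S\to1$ in probability, and (ii) follows from \eqref{e:ind}. \qed

\section{The selection rule at one point}\label{a:point}

Write $u_h=\sqrt{\ell/(nh)}$, so that $V(h)\asymp u_h$. Put $\xi_h=\xi^x(K_h)$, $\xi_{h,h'}=\xi^x(K_h*K_{h'})$, $b_h=K_h*r-r$ and $b_{h,h'}=K_{h'}*b_h(x)$. Then
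\begin{equation}\label{e:diff}
\hat r_{h'}(x)-\hat r_{h,h'}(x)=\xi_{h'}-\xi_{h,h'}-b_{h,h'},\qquad|b_{h,h'}|\le\|K\|_1\bar b(h).
\end{equation}
Let $\Omega_x(D)$ be the event that $|\xi_h|\le Du_h$ and $|\xi_{h,h'}|\le Du_{h\vee h'}$ for all $h,h'\in\HH$. By Young's inequality, Lemma \ref{l:tail} applies with $s=Ch^{-1/2}$ and $s=C(h\vee h')^{-1/2}$ respectively. Since $|\HH|\le\ell$,
\begin{equation}\label{e:omega}
\PP(\Omega_x(D)^c)\le n^{-cD^2}e^{C\sqrt\ell},
\end{equation}
where $c$ does not depend on $D$ and $C$ is uniform for bounded $D$. We fix $D$ so large that $\Omega_x=\Omega_x(D)$ satisfies $\PP(\Omega_x^c)\le n^{-9-4\lambda_x}$ for all $\gamma\le\gamma_+$.

\subsection{Proof of Proposition \ref{p:oracle}}

We start from the usual GL inequality. We have $|\hat r_{\hat h}-\hat r_{h,\hat h}|\le A(h)+V(\hat h)$ and $|\hat r_{h,\hat h}-\hat r_h|\le A(\hat h)+V(h)$ at $x$. So for all $h\in\HH$,
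\begin{equation}\label{e:GL}
|\Delta_\gamma(x)|\le|\hat r_h(x)-r(x)|+2A(h)+2V(h).
\end{equation}
Let $T=T_\gamma=\max_{h'}\{|\xi_{h'}|-V(h')\}_+$, which is nonincreasing in $\gamma$. On $\Omega_x$ we have $T\le1/4$ and, by \eqref{e:diff},
\begin{equation}\label{e:A}
A(h)\le T+Du_h+\|K\|_1\bar b(h).
\end{equation}
Outside $\Omega_x$ we use $|\Delta_\gamma(x)|\le C\sum_{i\le n}(1+|\varepsilon_i|)$. Lemma \ref{l:tail}, with $s^2=A_1/h'$ and $t=\lambda(1+\ell^{-1/5})^2$, gives
\[
\PP(T>0)\le2\ell\,n^{-\lambda}\exp\big(-2\lambda\ell^{4/5}+C\sqrt\ell\big)\le n^{-\lambda}.
\]
Let $\mathcal R_x=\mathbf 1\{T_\gamma>0\}+C\{\sum_{i\le n}(1+|\varepsilon_i|)\}^2\mathbf 1_{\Omega_x^c}$. Using the Cauchy--Schwarz inequality for its second term, we obtain
\begin{equation}\label{e:unif}
\sup_{\gamma\le\gamma'\le\gamma_+}\Delta_{\gamma'}(x)^2\le C\min_{h\in\HH}\{\bar b(h)^2+u_h^2\}+\mathcal R_x,\qquad\E\mathcal R_x\le n^{-\lambda}+n^{-2}.
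\end{equation}
As $n^{-2}\le u_h^2$, the proposition follows. \qed

\subsection{Proof of Proposition \ref{p:over}}

In the next two lemmas, $x$ ranges over a compact interval $J$, possibly a single point, near which $r$ does not depend on $n$. Let $N_x^1$ be the event that, for some $h,h'\in\HH$ and some sign $\varsigma$,
\begin{equation}\label{e:N1}
\varsigma\xi_{h'}\ge V(h')+(1-\ell^{-1/4})V(h)\qquad\text{and}\qquad\varsigma\xi_{h,h'}\ge(1-\ell^{-1/4})V(h).
\end{equation}
Let $N_x^2$ be the event that $\xi_h>V(h)$ and $\xi_{h'}<-V(h')$ for some $h,h'$. Put $N_x=N_x^1\cup N_x^2\cup\Omega_x^c$. These events shrink as $\gamma$ increases.

\begin{lemma}\label{l:rare}
Uniformly on $J$, $\PP(N_x^1)\le n^{-\kappa\lambda_x+o(1)}$ and $\PP(N_x)\le n^{-\kappa_0\lambda_x+o(1)}$, where $\kappa_0>1$ depends only on $K$.
\end{lemma}

\begin{proof}
By continuity, $V_*=\sqrt h\,V(h)=(1+o(1))\|K\|_2\sqrt{2\lambda_xv(x)\ell/n}$. Let $F$ vanish outside $B(0)$, with $\|F\|_\infty\le C\hl^{-1/2}$ and $\|F\|_2\le s\|K\|_2$ for some $s\ge1$. For $1\le y\le3$, Lemma \ref{l:tail} gives
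\begin{equation}\label{e:tail2}
\PP\big(\pm\xi^x(F)\ge(y-o(1))V_*\big)\le n^{-\lambda_xy^2/s^2+o(1)}.
\end{equation}
Suppose that \eqref{e:N1} holds, and let $\rho=h'/h$. The first inequality gives the event in \eqref{e:tail2} with $F=\sqrt{h'}K_{h'}$, $s=1$ and $y=1+\min(1,\sqrt\rho)$. This suffices if $\rho\ge1$. If $\rho<1$, the two inequalities together also give that event with
\[
F=\sqrt{h'}K_{h'}+\sqrt hK_h*K_{h'},\qquad y=2+\sqrt\rho,\qquad\|F\|_2=\|\sqrt\rho K_\rho+K*K_\rho\|_2 .
\]
By \eqref{e:kappa}, one of the two choices allows $y^2/s^2\ge\kappa$. A union bound proves the first claim.

Let $\bar c=\sup_\rho|\langle K,\sqrt\rho K_\rho\rangle|/\|K\|_2^2$, with $\rho$ as in \eqref{e:kappa}. The ratio tends to $0$ with $\rho$. It never equals $1$, since integrating $\sqrt\rho K_\rho=\pm K$ would give $\rho=1$. So $\bar c<1$. For $N_x^2$ we use $F=\sqrt hK_h-\sqrt{h'}K_{h'}$, $s^2=2(1+\bar c)$ and $y=2$. Thus $\kappa_0=\min\{\kappa,2/(1+\bar c)\}$ works.
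\end{proof}

\begin{lemma}\label{l:det}
(i) Let $h^\circ\in\HH$ satisfy $\bar b(h)\le Cu_{h^\circ}$ for all $h\le h^\circ$. Then $\hat h>h^\circ/\ell$ on $\Omega_x\setminus N_x^1$.

(ii) Let $r$ be $C^p$ near $J$ with $r^{(p)}\ne0$ on $J$. Let $\varsigma$ be the sign of $m_pr^{(p)}$ and fix $\eta>0$. If $N_x$ does not occur and $\varsigma\xi_{\hl}\ge(1+\eta)V(\hl)$, then $\hat h=\hu$ and $|\Delta_\gamma(x)|\ge c\ell^{-2p}$.
\end{lemma}

\begin{proof}
(i) Suppose that $\Omega_x$ occurs and $\hat h=h\le h^\circ/\ell$. Then $u_{h^\circ}\le C\ell^{-1/2}V(h)$, and \eqref{e:A} gives
\[
A(h)+V(h)\le A(h^\circ)+V(h^\circ)\le T+C\ell^{-1/2}V(h).
\]
So $T\ge(1-C\ell^{-1/2})V(h)>0$. Writing $T=\varsigma\xi_{h'}-V(h')$, we get the first inequality of \eqref{e:N1}. By \eqref{e:diff}, $A(h)\ge T-\varsigma\xi_{h,h'}-C\ell^{-1/2}V(h)$. Inserting this in the display gives the second.

(ii) We treat $\varsigma=1$; the other case is symmetric. By (i) with $h^\circ\asymp n^{-1/(2p+1)}$, only the bandwidths $h>h^\circ/\ell$ compete. For these, $u_h=o(\hu^p)$. Let $b=m_pr^{(p)}(x)/p!>0$. Taylor's formula gives $b_h=h^p(b+o(1))$ uniformly on $B(x)$. So \eqref{e:diff} becomes
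\[
\hat r_{h'}(x)-\hat r_{h,h'}(x)=\xi_{h'}-bh^p+o(\hu^p),
\]
uniformly in these $h$ and in all $h'$. Since $N_x^2$ does not occur, $-\xi_{h'}\le V(h')$ for all $h'$. The negative deviations therefore contribute at most $O(\hu^p)=O(\ell^{-4})$ to $A(h)$. On the other hand,
\[
T=\max_{h'}\{\xi_{h'}-V(h')\}\ge\eta V(\hl)\ge c\ell^{-7/2}.
\]
Hence
\[
A(h)+V(h)=T-bh^p+o(\hu^p).
\]
Every other bandwidth is at most $\hu/e$, so the minimum is at $\hu$. Finally, $\Delta_\gamma(x)=\hu^p(b+o(1))$.
\end{proof}

We now prove the proposition. The bound on undersmoothing follows from Lemmas \ref{l:rare} and \ref{l:det}(i), with $h^\circ$ the smallest bandwidth above $n^{-1/(2p+1)}$.

Apply Lemma \ref{l:low}(i) with $\mathcal E=\R K$ and $O=\{z:\varsigma\langle z,K\rangle>(1+2\eta)\sqrt{\lambda_x}\|K\|_2\}$. It gives
\[
\PP\big(\varsigma\xi_{\hl}\ge(1+\eta)V(\hl)\big)\ge n^{-(1+3\eta)^2\lambda_x+o(1)}.
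\]
For small $\eta$, $\PP(N_x)$ is of smaller order than this bound. Since $\eta$ is arbitrary, Lemma \ref{l:det}(ii) gives the lower bounds on $\PP(\hat h=\hu)$ and on the risk.

Conversely, on $\Omega_x\cap\{T=0\}$ the error is polynomially small by \eqref{e:GL} and \eqref{e:A}, whereas $|\hat r_{\hu}(x)-r(x)|\ge c\ell^{-2p}$. So $\hat h\ne\hu$ on this event. By \eqref{e:tail2} with $y=s=1$, $\PP(T>0)\le n^{-\lambda_x+o(1)}$. \qed

\subsection{Proof of Proposition \ref{p:flat}}

All bias terms vanish, so $\Delta_\gamma(x)=\xi_{\hat h}$. By Lemma \ref{l:det}(i) with $h^\circ=\hu$, we have $\Delta_\gamma(x)^2\le C\ell^4/n+\mathbf 1_{N_x^1}$ on $\Omega_x$. The complement of $\Omega_x$ contributes at most $n^{-2}$ to the risk. Lemma \ref{l:rare} gives the upper bound.

For the lower bound we construct a deviation at two scales. Measure bandwidths in units of $\hl$, so that they equal $1,e,e^2,\dots$ Multiply all statistics and penalties by $\{n\hl/(2\ell v(x)\lambda_x)\}^{1/2}$. The penalty becomes $(1+o(1))V_0(h)$ with $V_0(h)=\|K\|_2h^{-1/2}$. For $z\in L_2$ write $z_h=\langle z,K_h\rangle$ and $z_{h,h'}=\langle z,K_h*K_{h'}\rangle$. The statistics $\xi_h$ and $\xi_{h,h'}$ become these coordinates of $Z=Z_x/\sqrt{\lambda_x}$, provided that $\mathcal E$ contains the kernels involved.

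Fix $\eta\in(0,1/4)$ with $(1+\eta)\bar c\le1$. For $H=e^j$ put
\[
z=(1+\eta)\big(K+\sqrt HK_H\big)/\|K\|_2 .
\]
As $H\to\infty$, we have $\|z\|^2\to2(1+\eta)^2$ and
\begin{gather*}
t:=z_1-V_0(1)\to\eta\|K\|_2,\qquad z_{H,1}=(1+\eta+o(1))V_0(H),\\
|z_{h'}|+|z_{H,h'}|\le(1+\eta)\bar c\,V_0(h')+O(H^{-1/2})\quad\text{uniformly in }h'>1 .
\end{gather*}
Fix $H$ so large that $\|z\|^2<2(1+\eta)^3$, that $V_0(H)<z_{H,1}<t/2$, and that $|z_{h'}-z_{H,h'}|-V_0(h')<t/2$ for all $h'>1$. Let $t'=z_{H,1}-V_0(H)>0$. In the criterion at $H$ computed from $z$, the maximum is attained at $h'=1$, and the criterion equals $t-t'$.

Fix $R\ge H$ so large that, on $\Omega_x$, every rescaled statistic involving a bandwidth above $R$ has absolute value at most $t'/4$. Let $\mathcal E$ be spanned by the $K_h$ and $K_h*K_{h'}$ with $h,h'\le R$. Suppose that $\Omega_x$ occurs and that $Z$ lies in a small enough ball around $z$. Then the criterion at $H$ is at most $t-3t'/4$. At any $h>R$ it is at least $t-t'/2$, as we see by taking $h'=1$. So $\hat h\le R$.

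Inside this ball choose an open ball $O$ on which $\|\cdot\|^2<2(1+\eta)^3$ and whose closure avoids the hyperplanes $K_h^\perp$, $h\le R$. On $\Omega_x\cap\{Z\in O\}$ the rescaled error is bounded away from zero, so $|\Delta_\gamma(x)|\ge c\ell^{-7/2}$. By Lemma \ref{l:low}(i) and $2(1+\eta)^3<4$, this event has probability at least $n^{-2(1+\eta)^3\lambda_x+o(1)}$. We conclude by letting $\eta\to0$. \qed

\section{The integrated loss}\label{a:cal}

\subsection{Proof of Proposition \ref{p:below}}

Choose $\eta>0$ with $(1+\eta)^7<\min\{\kappa_0,\ \theta/(4\gamma'),\ 1+\epsilon/2\}$. Finitely many intervals $[\gamma_1,(1+\eta)\gamma_1]$ with $\gamma_1\le\gamma'$ cover $[\gamma_-,\gamma']$, so it is enough to treat one of them. Shrink $J$ to a compact interval around $x_0$ such that $r=r_0$ near $J$, and such that $r''\ne0$ and $\lambda_x\le(1+\eta)\lambda$ on $J$. Take $\mathcal E=\R K$ and let $\varsigma$ be the sign of $r''$ on $J$. The inequality
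\[
\varsigma\langle Z_x,K\rangle>(1+\eta)^3\sqrt{4\gamma_1}\,\|K\|_2
\]
implies $\varsigma\xi_{\hl}\ge(1+\eta)V(\hl)$ for all $\gamma\in[\gamma_1,(1+\eta)\gamma_1]$. By Lemma \ref{l:low}(ii), with probability tending to one it holds on a subset of $J$ of $\mu_n$-measure at least $n^{-4\gamma_1(1+\eta)^7}$.

The set of $x\in J$ at which $N_x$ occurs for the constant $\gamma_1$ has expected measure at most $n^{-4\gamma_1\kappa_0+o(1)}$. By Markov's inequality, with probability tending to one it removes at most half of that subset. At the remaining points, Lemma \ref{l:det}(ii) gives $|\Delta_\gamma(x)|\ge c\ell^{-4}$ for all these $\gamma$ simultaneously. Since $4\gamma_1(1+\eta)^7\le4\gamma+\epsilon/2$, the result follows. \qed

\subsection{Proof of Proposition \ref{p:above}}

\textbf{Reduction to quiet points.} Call $x$ \emph{quiet} if $\Omega_x(\ell^{-1/8})$ occurs and $|x|>3\ell^{-2}$. By \eqref{e:omega} and \eqref{e:mu}, the other points have $\mu_n$-measure $o_{\PP}(1)$. We have $\bar b(h)\le C\Lambda_nh^2$ at every $x$. So \eqref{e:unif}, with $h\asymp H_n$, gives
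\[
\sup_{\gamma_1\le\gamma\le\gamma_+}\Delta_\gamma(x)^2\le C\psi_n^2+\mathcal R_x,\qquad\E\mathcal R_x\le n^{-4\gamma_1}+n^{-2}=o(\psi_n^2).
\]
This proves the first claim. It also shows that the points that are not quiet contribute $o_{\PP}(\psi_n^2)$ to the loss, uniformly in $\gamma\ge\gamma_1$.

\medskip
\noindent\textbf{The criterion at a quiet point.} Put
\[
y=\frac h{H_n},\qquad\tau(x)=\frac{m_2|r''(x)|}{2\Lambda_n}\le C,\qquad w(x)=\Big\{\frac{8(r_{\sup}^2+\sigma^2)\|K\|_2^2}{g(x)}\Big\}^{1/2}.
\]
Then $V(h)=(1+o(1))\psi_n\sqrt\gamma\,w(x)y^{-1/2}$. We claim that, uniformly in quiet $x$, in $\gamma$, and in $y$ in compact subsets of $(0,\infty)$,
\begin{equation}\label{e:quiet}
|\hat r_h(x)-r(x)|=\psi_n\{\tau(x)y^2+o(1)\},\qquad A(h)=\psi_n\{\tau(x)y^2+o(1)\}.
\end{equation}
We also claim that, for fixed $\epsilon>0$, if $\tau(x)\ge\epsilon$ then
\begin{equation}\label{e:large}
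A(h)\ge\psi_n\{c\epsilon\min(y^2,\ell^{2/5})-o(1)\}\qquad\text{for all }h\in\HH .
\end{equation}

Take $h_1\in\HH$ of order $\ell^{1/10}H_n$, so that $V(h_1)=o(\psi_n)$ and $\omega_nh_1\to0$. At a quiet point, $\xi_h=o(u_h)$ and $|\xi_{h'}|+|\xi_{h,h'}|\le V(h')$. Therefore
\[
|b_{h,h_1}|-2V(h_1)\le A(h)\le\max_{h'}|b_{h,h'}| .
\]
In case (a), and for $x<0$ in case (b), Taylor's formula shows that $|b_h(x)|$ and all $|b_{h,h'}|$ equal $\psi_ny^2\{\tau(x)+o(1)\}$. Both claims follow. For $x>0$ in case (b), $r$ is a sinusoid on $B(x)$. With $\hat K(t)=\int K(u)\cos(tu)\,du$, we then have
\[
b_h(x)=\{\hat K(\omega_nh)-1\}\,r(x),\qquad b_{h,h'}=\hat K(\omega_nh')\,b_h(x).
\]
As $K$ is a probability density, $|\hat K|\le1$, $1-\hat K(t)\sim m_2t^2/2$ at zero, and $1-\hat K(t)\ge c\min(t^2,1)$. Since $\omega_nh=\ell^{-1/5}y$ and $m_2|r(x)|/2=\psi_n\ell^{2/5}\tau(x)$, both claims follow again.

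\medskip
\noindent\textbf{The selected bandwidth.} If $\tau(x)<\epsilon$, then \eqref{e:GL} and \eqref{e:quiet} with $y\asymp\epsilon^{-2/5}$ give $\Delta_\gamma(x)^2\le C\epsilon^{2/5}\psi_n^2$, where $C$ does not depend on $\epsilon$.

Let $\tau(x)\ge\epsilon$. The criterion is $O(\psi_n)$ at $y\asymp1$. By \eqref{e:large} and the form of $V$, the ratio $\hat y_\gamma=\hat h_\gamma(x)/H_n$ thus stays in a compact subset of $(0,\infty)$. For $f(y)=\tau y^2+\sqrt\gamma\,wy^{-1/2}$ we have
\[
f(ey)-f(y)=(e^2-1)\tau y^{-1/2}\big(y^{5/2}-y_\gamma^{5/2}\big),\qquad
y_\gamma=\Big\{\frac{(1-e^{-1/2})\sqrt\gamma\,w}{(e^2-1)\tau}\Big\}^{2/5}.
\]
Comparing $\hat h$ with its two neighbours in $\HH$, we get
\begin{equation}\label{e:yhat}
(1-o(1))\,y_\gamma\le\hat y_\gamma\le(e+o(1))\,y_\gamma .
\end{equation}
Let $\gamma\in[\gamma_1,\gamma_2]$, $\gamma'\in[\gamma_3,\gamma_+]$ and $\varrho=\min\{2,(\gamma_3/\gamma_2)^{1/5}\}>1$. Then $y_{\gamma'}\ge\varrho y_{\gamma_2}\ge\varrho y_\gamma$. By \eqref{e:yhat}, $\hat y_{\gamma'}/\hat y_\gamma>1/e$. This ratio is an integer power of $e$, so $\hat y_{\gamma'}\ge\hat y_\gamma$. By \eqref{e:quiet},
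\begin{equation}\label{e:gain}
\Delta_{\gamma'}(x)^2-\Delta_\gamma(x)^2=\psi_n^2\big\{\tau(x)^2(\hat y_{\gamma'}^4-\hat y_\gamma^4)+o(1)\big\}\ge-o(\psi_n^2).
\end{equation}
Call $x$ a \emph{switching point} if $[\varrho^{1/3}y_{\gamma_2}(x),\varrho^{2/3}y_{\gamma_2}(x)]$ contains a point $y^*$ of the form $e^j/H_n$, $j\in\mathbb Z$. At such a point \eqref{e:yhat} gives $\hat y_\gamma\le y^*<\hat y_{\gamma'}$. The left side of \eqref{e:gain} is then at least $\{c\,\tau(x)^{2/5}-o(1)\}\psi_n^2$.

\medskip
\noindent\textbf{The measure of the switching points.} Fix a large $M$ and divide $[M,M+2]$ into finitely many intervals of length at most $(\log\varrho)/6$. For each of them, the set of $x$ at which $\log y_{\gamma_2}(x)$ lies in it has $\mu_n$-measure at least a constant $c_1>0$. In case (a) this holds because $\tau/w$ is a fixed continuous function that takes the value zero and a positive value, so the set contains a fixed interval. In case (b) we have $\tau(x)=m_2|\sin\omega_nx|/2$ on $[1/2,1]$, and $w$ is uniformly continuous. So the set contains an interval of length $c/\omega_n$ in each period, and \eqref{e:mu} applies because $\omega_nn^{-\theta}\to0$. On all these sets, $\tau$ is at least a constant $c_2>0$.

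The values of $\log y_{\gamma_2}$ that define switching points form a $1$-periodic union of intervals of length $(\log\varrho)/3$. For every $n$, this union contains one interval of our subdivision. So the switching points with $\tau\ge c_2$ have measure at least $c_1$.

Taking $\epsilon<c_2$ and integrating the bounds above, we obtain
\[
\mathcal I(\gamma')-\mathcal I(\gamma)\ge\psi_n^2\big\{c\,c_1c_2^{2/5}-C\epsilon^{2/5}-o_{\PP}(1)\big\},
\]
uniformly in $\gamma$ and $\gamma'$. The constants do not depend on $\epsilon$, so a small $\epsilon$ completes the proof. \qed

\begin{thebibliography}{99}

\bibitem{BFP} K. Bertin, L. Ferm\'in and M. Padrino. Adaptive estimation in regression models for weakly dependent data and explanatory variable with known density. arXiv:2507.11725, 2025.

\bibitem{BFP2} K. Bertin, L. Ferm\'in and M. Padrino. Adaptive estimation in regression models for weakly dependent data and explanatory variables with unknown density. arXiv:2611.37593, 2026.

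\bibitem{BK} K. Bertin and N. Klutchnikoff. Pointwise adaptive estimation of the marginal density of a weakly dependent process. \emph{J. Statist. Plann. Inference}, 187:115--129, 2017.

\bibitem{BM} L. Birg\'e and P. Massart. Minimal penalties for Gaussian model selection. \emph{Probab. Theory Related Fields}, 138:33--73, 2007.

\bibitem{CLZ} T. T. Cai, M. G. Low and L. H. Zhao. Trade-offs between global and local risks in nonparametric function estimation. \emph{Bernoulli}, 13:1--19, 2007.

\bibitem{GL11} A. Goldenshluger and O. Lepski. Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. \emph{Ann. Statist.}, 39:1608--1632, 2011.

\bibitem{GL14} A. Goldenshluger and O. Lepski. On adaptive minimax density estimation on $\R^d$. \emph{Probab. Theory Related Fields}, 159:479--543, 2014.

\bibitem{LM} C. Lacour and P. Massart. Minimal penalty for Goldenshluger--Lepski method. \emph{Stochastic Process. Appl.}, 126:3774--3789, 2016.

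\bibitem{LMR} C. Lacour, P. Massart and V. Rivoirard. Estimator selection: a new method with applications to kernel density estimation. \emph{Sankhya A}, 79:298--335, 2017.

\bibitem{LS} O. V. Lepski and V. G. Spokoiny. Optimal pointwise adaptive methods in nonparametric estimation. \emph{Ann. Statist.}, 25:2512--2546, 1997.

\bibitem{RRT} P. Reynaud-Bouret, V. Rivoirard and C. Tuleau-Malot. Adaptive density estimation: a curse of support? \emph{J. Statist. Plann. Inference}, 141:115--139, 2011.

\bibitem{Rio} E. Rio. About the Lindeberg method for strongly mixing sequences. \emph{ESAIM Probab. Stat.}, 1:35--61, 1995.

\bibitem{SV} V. Spokoiny and C. Vial. Parameter tuning in pointwise adaptation using a propagation approach. \emph{Ann. Statist.}, 37:2783--2807, 2009.

\end{thebibliography}
\end{document}
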